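# Tracking a Moving Minimiser in Bandit Submodular Minimisation: Optimal Dependence on Horizon, Path Length and Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit online submodular minimisation on $n$ elements in the two-play model of Farzin, Braun and Shames (2026). Costs are bounded by $M$, the first play of each round is counted in the regret, and the cost function drifts by at most $V$ before the second play. For minimisers of path length $P_N^*$, those authors obtain dynamic regret $O((1+\sqrt{P_N^*})N^{3/4})$ in general and $O((1+\sqrt{P_N^*})N^{2/3})$ for small drift. We prove the bound
$$\tilde O\big(n^{3/4}V\sqrt{DN}+n^{3/2}MD\big),\qquad D=n+\sqrt n\,P_N^*,$$
and attain it in polynomial time with $D=n(1+P_N^*)$. The exponent $3/4$ thus falls to $1/2$, and $2/3$ falls to $1/3$ under the same drift condition. For $V\le M/\sqrt N$ the horizon enters only through logarithms. A lower bound shows that the joint dependence on $N$, $P_N^*$ and $V$ is optimal up to logarithmic factors.

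## 1. Introduction

A set function is submodular when the marginal cost of an element does not increase as the set grows. Such functions include graph cuts and matroid ranks, and the extension of Lovász (1983) turns their minimisation into a convex problem.

In the online problem, a decision maker chooses a subset in each round $k=0,\dots,N$ and sees only its cost. Dynamic regret compares the total cost with that of the per-round minimisers. Farzin et al. (2026) allow a second play in each round, which is not counted and is made against a function that may have drifted by $V$. Their main theorem gives the rates $N^{3/4}$ in general and $N^{2/3}$ when $V=O(N^{-1/6})$. It gives no further gain for smaller drift, even $V=0$. We determine the correct rate for every $V$.

For static regret, Hazan and Kale (2012) proved $O(MnN^{2/3})$. Threshold rounding also makes every algorithm for noisy convex bandits applicable (Fokkema et al., 2024; Lattimore, 2024). In this way Bakhtiari et al. (2026) yield static regret $\tilde O(Mn^{3/2}\sqrt N)$. Likewise, the switching bound of Liu et al. (2025) yields dynamic regret $\tilde O(Mn^{5/2}\sqrt{(1+P_N^*)N})$, by an algorithm that does not run in polynomial time. None of these bounds decreases with $V$.

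Two-point methods for convex losses (Yang et al., 2016; He et al., 2025) need exact values at fractional points, which cannot be played here, and their worst-case bounds still grow as $\sqrt N$. Yang et al. (2016) obtain horizon-free bounds from full information, or from exact gradients of smooth losses with vanishing gradient at the minimiser.

Our method uses exponential weights with the share step of Herbster and Warmuth (1998). As in Bubeck et al. (2017), the weights are updated with a minorant of the cost that depends on the current distribution. As in Fokkema et al. (2024) and Bakhtiari et al. (2026), the estimates are quadratics obtained from a Gaussian perturbation. Our perturbation is a random linear tilt, as in stochastic localisation (Eldan, 2013), and we use Gaussian integration by parts in the manner of Fournié et al. (1999). The new ingredient is an integration-by-parts weight adapted to threshold rounding. Its second moment has an explicit bound at each threshold. Sampling the second play from this bound makes the variance proportional to the current regret, plus a term of order $V^2$.

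**Contributions.**

- We construct a zeroth-order (ZO) oracle that estimates, from the cost of one subset, a quadratic minorant valid at all subsets (Lemma 2).
- We prove the dynamic regret bound in the abstract (Theorem 6). Even with one play per round, the regret is $\tilde O(M(n^{5/4}+n\sqrt{P_N^*})\sqrt N)$, or $\tilde O(Mn^{5/4}\sqrt{(1+P_N^*)N})$ in polynomial time (Theorem 5).
- We prove the lower bound $\Omega(\min\{MN,\ n^{1/2}V\sqrt{DN}+nMD\})$ with $D=n+\sqrt nP_N^*$ (Theorem 7).

**Notation.** Let $T=N+1$ and $[n]=\{1,\dots,n\}$. The indicator vector of $S$ is $\chi_S$, and $S_\tau(X)=\{i:X_i>\tau\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log(2T)$.

## 2. Preliminaries

This section fixes the model and describes the smoothing.

### 2.1 Problem Formulation

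Submodular functions $f_k,f_{k^+}:2^{[n]}\to[-M,M]$, $k=0,\dots,N$, vanishing at $\emptyset$, are chosen before play begins. They satisfy
$$|f_k(S)-f_{k^+}(S)|\le V\qquad\text{for all }k,\ S.$$
The numbers $M$ and $V\in[0,2M]$ are known. The value $V=2M$ imposes no restriction.

In round $k$ the decision maker makes the *counted play* $S_k$ and sees $c_k=f_k(S_k)$. It then makes the *probe* $S_{k^+}$ and sees $c_{k^+}=f_{k^+}(S_{k^+})$. As in the theorems of Farzin et al. (2026),
$$\mathrm{Regret}_N=\sum_{k=0}^N f_k(S_k)-\min_S\sum_{k=0}^Nf_k(S),\qquad \text{D-Regret}_N=\sum_{k=0}^N\big(f_k(S_k)-f_k(S_k^*)\big).$$
Here $S_k^*$ is any fixed choice of minimiser of $f_k$, and $P_N^*=\sum_{k<N}\|\chi_{S^*_{k+1}}-\chi_{S_k^*}\|$.

The algorithm maintains a density on a domain $\mathcal Y$. This is either the cube $\mathcal C=\{0,1\}^n$ or the ball $\mathcal B$ with centre $(\frac12,\dots,\frac12)$ and diameter $\sqrt n$, which contains $[0,1]^n$. Densities are relative to the uniform probability measure on $\mathcal Y$. The *complexity* of a sequence of sets $U=(U_0,\dots,U_N)$ is
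$$D(U)=\begin{cases}n+\sum_{k<N}|U_{k+1}\triangle U_k|,&\mathcal Y=\mathcal C,\\ n\big(1+|\{k<N:U_{k+1}\ne U_k\}|\big),&\mathcal Y=\mathcal B.\end{cases}$$
The complexity $D_N$ of the minimiser sequence satisfies
$$D_N\le n+\sqrt nP_N^*\ \text{ on }\mathcal C,\qquad D_N\le n(1+P_N^*)\ \text{ on }\mathcal B.\tag{1}$$

### 2.2 Submodular Functions and the Lovász Extension

Let $f:2^{[n]}\to[-M,M]$ be submodular with $f(\emptyset)=0$. For $X\in\mathbb R^n$ with distinct coordinates, the greedy vector $g(X)$ has entries
$$g_i(X)=f(\{j:X_j\ge X_i\})-f(\{j:X_j>X_i\}).$$
The Lovász extension at $X$ is $\langle g(X),X\rangle$. We use two standard facts (Lovász, 1983; Bach, 2013):
$$\langle g(X),X\rangle=\int_0^1f(S_t(X))\,dt\ \text{ if }X\in[0,1]^n,\qquad \langle g(X),\chi_S\rangle\le f(S)\ \text{ for all }S.\tag{2}$$
By the second, the positive entries of $g(X)$ sum to at most $M$. All entries sum to $f([n])\ge-M$. Hence $\|g(X)\|\le\|g(X)\|_1\le3M$.

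### 2.3 Smoothing by a Random Tilt

Let $C_0\ge150$ be a sufficiently large absolute constant, and put
$$\Lambda=C_0\log(2T),\qquad\Gamma=n^{3/2}\Lambda^3,\qquad\mu=\frac1{16\sqrt{n\Lambda}}.$$
We assume $T\ge\Gamma$, since otherwise our upper bounds follow from the trivial bound $2MT$. For a step size $0<\eta\le1/(160M\Gamma)$, and with $1/0=\infty$, set
$$\lambda=10\eta^2V^2,\qquad m=\Big\lfloor\min\Big\{T,\frac1{\lambda\sqrt n\,\Gamma}\Big\}\Big\rfloor,\qquad\gamma=\frac1m,\qquad b=6\gamma\sqrt\Lambda.\tag{3}$$
Then $\Lambda\ge100$, $m\ge\lfloor\Lambda^3\rfloor$ and $b\le\frac12$.

Write $\mathbb E_p$ for integration over $y\sim p$. Let $\Phi$ consist of the McCormick polynomials $y_iy_j$, $y_i(1-y_j)$ and $(1-y_i)(1-y_j)$, for $i,j\in[n]$. Call $p$ *balanced* if $\mathbb E_p\phi\ge-\gamma$ for all $\phi\in\Phi$. Every density on $\mathcal C$ is balanced.

Given $p$, let $\bar y=\mathbb E_py$. Take any approximation of $\bar y$ with coordinatewise error at most $\gamma$, and clip it to $[b,1-b]^n$ to obtain $x$. Put $z=y-x$, so that $\|z\|\le\sqrt n$, and let $\Sigma=\mathbb E_p[zz^\top]$. For any symmetric $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_F\le\gamma$, define
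$$W=\mu\hat\Sigma+2\gamma I,\qquad X=x+Wu,\qquad\kappa(y)=1+\mu\langle u,z\rangle,\qquad u\sim\mathcal N(0,I).\tag{4}$$
Up to a small error, $X$ is the mean of $p$ tilted by $\kappa$.

**Lemma 1 (Tilted mean).** *If $p$ is balanced, then*

1. $W\succeq\mu\Sigma+\gamma I$;
2. $\sqrt\Lambda\,\|We_i\|\le\min\{x_i,1-x_i\}$ *for every coordinate vector $e_i$;*
3. $\mathbb E_u\big\|X-\mathbb E_p[\kappa(y)y]\big\|\le16\gamma\sqrt{n\Lambda}$.

## 3. Main Results

The proofs are collected in Appendix A.

### 3.1 ZO Oracle and Algorithm

For a threshold $\tau\in[0,1]$, let
$$\Delta=\operatorname{diag}(|X_i-\tau|),\qquad G=(W+\Delta)^{-1},\qquad\theta_i=\operatorname{sgn}(X_i-\tau)\,(WG)_{ii}.$$
Define an affine function $A$ and two quadratic functions $K,Q$ of $y$ by
$$A=\langle u+\theta,Gz\rangle+n+2-\|u\|^2,\qquad K=\kappa A-\mu z^\top Gz-1,\qquad Q=A^2+\|Gz\|^2+2.\tag{5}$$
The oracle returns the function $f(S_\tau(X))K(\cdot)$. Its size is controlled by
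$$\rho=\sum_{i=1}^n\frac1{\gamma+|X_i-\tau|},\qquad w=30\sqrt n\,\Lambda^2\rho.$$
Let $\mathcal G$ be the event that $X\in[0,1]^n$, $\|u\|_\infty\le\sqrt\Lambda$ and $|\|u\|^2-n|\le\Lambda\sqrt n$. It depends only on $u$.

**Lemma 2 (Mean and second-moment bounds).** *Let $p$ be balanced, let $f$ be as in Section 2.2, and let $\tau$ be uniform on $[0,1]$ and independent of $u$. Put*
$$\bar f=\mathbb Ef(S_\tau(X)),\qquad\ell(y)=\mathbb E\big[\mathbf 1_{\mathcal G}\,(f(S_\tau(X))-\bar f)\,K(y)\big].$$
*Then, for every $S\subset[n]$,*
$$\mathbb E_p\ell-\ell(\chi_S)\ge\bar f-f(S)-48M\gamma\sqrt{n\Lambda}-CM/T.\tag{6}$$
*On $\mathcal G$, for all $\tau\in[0,1]$ and $y\in\mathcal Y$,*
$$K^2\le(1+\kappa^2)Q,\qquad\mathbb E_pQ\le w,\qquad Q\le w\min\{w,\sqrt n\,m\}.\tag{7}$$

**Algorithm 1 (Tilted threshold weights).** *Input:* $\mathcal Y,\eta,V,N$. Set $p_0\equiv1$ and $\alpha=T^{-2}$. For $k=0,\dots,N$:

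1. Form $x,W$ from $p_k$, and draw $u$ and $X$ as in (4). Draw $\zeta$ uniformly from $[0,1]$ and put $\tau_j=(j-\zeta)/m$ for $j\in[m]$. Let $K_j,Q_j,w_j$ correspond to $\tau_j$, and let $\bar Q,\bar w$ be the averages over $j$.
2. Toss a fair coin.
   - *Heads.* Draw $J$ uniformly from $[m]$, play $S_k=S_{k^+}=S_{\tau_J}(X)$, and set
   $$Z_k=2\eta(c_k-c_{k^+})K_J+\lambda(Q_J-\bar Q).$$
   - *Tails.* Play $S_k=S_{\tau'}(x+Wu')$ with a fresh uniform $\tau'\in[0,1]$ and a fresh $u'\sim\mathcal N(0,I)$. Draw $J=j$ with probability $w_j/(m\bar w)$, probe $S_{k^+}=S_{\tau_J}(X)$, and set
   $$Z_k=2\eta(c_{k^+}-c_k)\frac{\bar w}{w_J}K_J.$$
3. If $\mathcal G$ fails, reset $Z_k=0$. Let $p_k'\propto p_ke^{-Z_k}$.
4. Obtain $p_{k+1}$ as follows.
   - *On $\mathcal C$:* it is the law of a sample of $p_k'$ after each coordinate is flipped independently with probability $\alpha$.
   - *On $\mathcal B$:* start from $p=(1-\alpha)p_k'+\alpha$. While some $\mathbb E_p\phi$, $\phi\in\Phi$, computed to accuracy $\gamma/4$, is below $-3\gamma/4$, *repair* $p$ by multiplying it by $e^{\gamma\phi/(4n^2)}$ and normalising.

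The heads branch estimates $f_k-f_{k^+}$, and the tails branch estimates $f_{k^+}$ up to a constant. This splitting resembles learning with predictions (Rakhlin and Sridharan, 2013). The term $\lambda(Q_J-\bar Q)$ has mean zero and prevents large negative values of $Z_k$. It is related to the exploration bonus of Auer et al. (2002).

**Lemma 3 (One round).** *Condition on the past, and suppose $p_k$ is balanced. Let $\bar f_k=\mathbb Ef_k(S_k)$ and $R_k=\bar f_k-f_k(S_k^*)$. For every $S$,*
$$\mathbb E\log\frac{p_k'(\chi_S)}{p_k(\chi_S)}\ge\eta\big(\bar f_k-f_k(S)\big)-80\eta^2\Gamma MR_k-46\eta^2\Gamma V^2-\frac CT.\tag{8}$$

**Lemma 4 (Tracking and running time).** *Every $p_k$ is balanced. On every run, and for every sequence $U$,*
$$\sum_{k=0}^N\log\frac{p_k'(\chi_{U_k})}{p_k(\chi_{U_k})}\le C\Lambda D(U).\tag{9}$$
*For $\mathcal Y=\mathcal B$, the algorithm uses $\operatorname{poly}(n,T)$ real arithmetic operations, random draws and $n\times n$ eigendecompositions.*

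### 3.2 Static Regret

Given $D\ge n$, the tuned step size is
$$\eta=\min\Big\{\frac1{160M\Gamma},\ \frac1V\sqrt{\frac{\Lambda D}{\Gamma T}}\Big\}.\tag{10}$$
The *one-play version* of Algorithm 1 makes no probes and sets $c_{k^+}=0$ and $V=M$. It competes with arbitrary sequences, including constant ones.

**Theorem 5 (One play per round).** *With step size (10), the one-play version satisfies*
$$\mathbb E\sum_{k=0}^N\big(f_k(S_k)-f_k(U_k)\big)\le C\Lambda^2n^{3/4}M\sqrt{DT}$$
*for every fixed sequence $U$ with $D(U)\le D$. In particular, $D=n$ gives $\mathbb E[\mathrm{Regret}_N]\le C\Lambda^2Mn^{5/4}\sqrt T$.*

### 3.3 Dynamic Regret

Against the minimisers, the term $R_k$ in (8) can be absorbed into the regret. Yang et al. (2016) use such a self-bounding step for smooth losses with exact gradients.

**Theorem 6 (Dynamic regret).** *Let $\mathcal Y\in\{\mathcal C,\mathcal B\}$ and $V\in[0,2M]$.*

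*(i) For every $0<\eta\le1/(160M\Gamma)$, Algorithm 1 satisfies*
$$\mathbb E[\text{D-Regret}_N]\le\frac{C\Lambda D_N}\eta+92\eta\Gamma V^2T.$$
*The choice $\eta=1/(160M\Gamma)$ needs no information about the minimisers and gives the bound $C\Lambda^4n^{3/2}MD_N+V^2T/M$.*

*(ii) If $D\ge D_N$ and $\eta$ is given by (10), then*
$$\mathbb E[\text{D-Regret}_N]\le C\Lambda^2n^{3/4}V\sqrt{DT}+C\Lambda^4n^{3/2}MD.\tag{11}$$
*By (1), one may take $D=n+\sqrt nP_N^*$ on $\mathcal C$, and $D=n(1+P_N^*)$ for the polynomial-time version on $\mathcal B$.*

Both terms in (11) are necessary, up to their powers of $n$ and $\Lambda$.

**Theorem 7 (Lower bound).** *Let $n\ge2$, $P\ge0$, $V\in[0,2M]$ and $D=n+\sqrt nP$. For every algorithm there is an instance of Section 2.1, with a minimiser sequence of path length at most $P$, on which*
$$\mathbb E[\text{D-Regret}_N]\ge C^{-1}\min\big\{MT,\ V\sqrt{nDT}+nMD\big\}.$$

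## 4. Example: Three Drift Regimes

The table compares the proved rates for fixed $n$ and $M$, with $P=P_N^*$ and logarithms omitted. The last column is attained in polynomial time and is matched by Theorem 7.

| Drift | Farzin et al. (2026) | From Liu et al. (2025) | Theorem 6 |
|---|---|---|---|
| $V\asymp1$ | $\sqrt{1+P}\,T^{3/4}$ | $\sqrt{(1+P)T}$ | $\sqrt{(1+P)T}$ |
| $V\asymp T^{-1/6}$ | $\sqrt{1+P}\,T^{2/3}$ | $\sqrt{(1+P)T}$ | $\sqrt{1+P}\,T^{1/3}+P$ |
| $V\lesssim T^{-1/2}$ | $\sqrt{1+P}\,T^{2/3}$ | $\sqrt{(1+P)T}$ | $1+P$ |

Nothing is lost when $n$ grows. The two bounds of Farzin et al. are at least $M(n+n^{3/4}\sqrt P)T^{3/4}$, stated for $T\ge n^2$, and $M(n^{5/4}+n\sqrt P)T^{2/3}$, stated for $T\ge n^3$. In these ranges both are at least $Mn^{5/4}\sqrt{(1+P)T}$. On either domain, the smaller of (11) and $2MT$ is at most this quantity, up to logarithmic factors.

## 5. Conclusions and Future Work

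For fixed $n\ge2$, the minimax dynamic regret in the two-play model is
$$\min\Big\{MT,\ V\sqrt{(1+P_N^*)T}+M(1+P_N^*)\Big\}$$
up to logarithmic factors.

Several questions remain. The two terms in Theorems 6 and 7 differ by factors $n^{1/4}$ and $n^{1/2}$. The version on $\mathcal C$ stores $2^n$ weights, and we do not know whether its finer dependence on the path can be attained in polynomial time. The version on $\mathcal B$ has a large polynomial running time, and we have not tested it numerically. Finally, the tuning (10) uses a bound on the path length, as does that of Farzin et al. (2026).

## Appendix A. Proof of the main results

In the proofs of Lemmas 1–4 we rescale so that $M=1$.

**Proof of Lemma 1.** Item 1 follows from $\|\hat\Sigma-\Sigma\|\le\gamma$ and $\mu\le1$.

Each of $y_i$ and $1-y_i$ is a sum of two members of $\Phi$, so $\bar y_i\in[-2\gamma,1+2\gamma]$. Hence $|x_i-\bar y_i|\le b+3\gamma\le2b$. Since $x_i\ge b$, this gives $|\bar y_i|\le3x_i$. Balance also gives $-\gamma\le\mathbb E_p[y_iy_j]\le\bar y_i+\gamma$, so $|\mathbb E_p[y_iy_j]|\le4x_i$. Therefore
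$$|\Sigma_{ij}|=\big|\mathbb E_p[y_iy_j]-x_j\bar y_i+x_i(x_j-\bar y_j)\big|\le8x_i,$$
and
$$\sqrt\Lambda\|We_i\|\le\sqrt\Lambda\,(8\mu\sqrt n\,x_i+3\gamma)=\tfrac12x_i+\tfrac12b\le x_i.$$
The symmetry $y\mapsto(1,\dots,1)-y$ gives the same bound with $1-x_i$. This proves item 2.

Finally,
$$\mathbb E_p[\kappa y]-X=(\bar y-x)+\mu\langle\bar y-x,u\rangle x+(\mu\Sigma-W)u.$$
We have $\|\bar y-x\|\le12\gamma\sqrt{n\Lambda}$, $\mu\|x\|\le1/16$ and $\|\mu\Sigma-W\|_F\le3\gamma\sqrt n$. Taking expected norms proves item 3. $\square$

**Negligible terms.** The bound of Laurent and Massart (2000) states that $\Pr[|\|u\|^2-n|>2\sqrt{nt}+2t]\le2e^{-t}$. Taking $t=\Lambda/4$, and using Gaussian tails with Lemma 1(2), gives $\Pr[\mathcal G^c]\le Cne^{-\Lambda/4}$. For fixed $y$, the variable $\kappa(y)-1$ is centred Gaussian with variance at most $1/(256\Lambda)$. So the event $\{|\kappa(y)-1|>1\}$ obeys the same bound.

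By Cauchy–Schwarz, a random variable with second moment at most $T^C$ contributes at most $1/T$ in expectation on either event, once $C_0$ is large. We call such contributions *negligible*. The exponents $C$ below do not depend on $C_0$, because $n,\Lambda,\Gamma,m\le T$.

**Proof of Lemma 2.**

*Pointwise bounds.* Lemma 1(1) gives
$$0\prec G\preceq(\gamma I+\Delta)^{-1},\qquad\mu G\Sigma G\preceq GWG\preceq G.\tag{12}$$
Thus $\operatorname{tr}G\le\rho$ and $\|G\|\le\min\{\rho,m\}$. Also $(WG)_{ii}=1-\Delta_{ii}G_{ii}\in[0,1]$, so $\|\theta\|_\infty\le1$. These facts hold for every $u$ and imply $\mathbb EK(y)^2\le T^C$.

We have $(1+\mu z^\top Gz)^2\le2+2\mu^2n\|Gz\|^2\le2+\|Gz\|^2$. Cauchy–Schwarz applied to (5) then gives $K^2\le(1+\kappa^2)Q$.

On $\mathcal G$ we have $\rho\ge n/2$, and (12) gives $(u+\theta)^\top G(u+\theta)\le4\Lambda\rho$. Moreover $2(n+2-\|u\|^2)^2+2\le3\Lambda^2n\le6\Lambda^2\rho$, so
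$$Q\le2\langle u+\theta,Gz\rangle^2+\|Gz\|^2+6\Lambda^2\rho.\tag{13}$$
Integrating over $p$ and using (12),
$$\mathbb E_pQ\le\mu^{-1}(8\Lambda+1)\rho+6\Lambda^2\rho\le w.$$
For a single $y$, use $\langle u+\theta,Gz\rangle^2\le4\Lambda\rho\,z^\top Gz$ and $\|z\|^2\le n$ in (13). Since $\min\{\rho,m\}\ge\frac12$,
$$Q\le(8n\Lambda+n+12\Lambda^2)\,\rho\min\{\rho,m\}\le\sqrt n\,w\min\{\rho,m\}.$$
As $\sqrt n\rho\le w$, this completes (7).

*Integration by parts.* Fix $\tau$ and $y$, and consider the vector field $\xi(u)=\kappa\,(Gz-u)$. It is locally Lipschitz, and it and its derivatives grow polynomially. Almost everywhere,
$$\partial_{u_j}G=-G\operatorname{diag}\big(\operatorname{sgn}(X_i-\tau)W_{ij}\big)_{i}\,G,$$
so $\operatorname{div}_u(Gz)=-\langle\theta,Gz\rangle$. Since $\nabla_u\kappa=\mu z$,
$$\langle u,\xi\rangle-\operatorname{div}_u\xi=\kappa\big(\langle u+\theta,Gz\rangle+n-\|u\|^2\big)-\mu z^\top Gz+\mu\langle z,u\rangle=K-\kappa.\tag{14}$$
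Let $\varphi$ be the density of $X$ and put $v=W\xi$. In the variable $X$, (14) reads $(K-\kappa)\varphi=-\operatorname{div}_X(\varphi v)$. The identity $WG=I-\Delta G$ gives $v=\kappa\,(y-X-\Delta Gz)$. In particular,
$$v_i=\kappa\,(y_i-X_i)\quad\text{on the hyperplane }X_i=\tau.$$

Along almost every line in the $i$th coordinate direction, $f(S_\tau(X))$ is constant except for a jump of $g_i(X)$ at $X_i=\tau$. Integrating along these lines,
$$\mathbb E_u\big[f(S_\tau(X))(K-\kappa)\big]=\sum_i\int_{\{X_i=\tau\}}g_i(X)\,\kappa\,(y_i-X_i)\,\varphi.$$
Integrating over $\tau\in[0,1]$ now gives
$$\mathbb E[f(S_\tau(X))K]=\mathbb E\Big[\kappa\Big(\int_0^1f(S_t(X))\,dt+\sum_{i:X_i\in[0,1]}g_i(X)(y_i-X_i)\Big)\Big].\tag{15}$$
The same argument for the constant function $1$, which has no jumps, gives $\mathbb EK=\mathbb E\kappa=1$.

*The mean.* If $X\in[0,1]^n$, the inner bracket in (15) equals $\langle g(X),y\rangle$ by (2). The contributions of $\mathcal G^c$ are negligible, so, uniformly in $y$,
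$$\ell(y)=\mathbb E[\kappa(y)\langle g(X),y\rangle]-\bar f+O(1/T).$$
For $y=\chi_S$, use $\langle g(X),\chi_S\rangle\le f(S)$ and $\mathbb E\kappa=1$. The event $\kappa<0$ contributes negligibly, so
$$\ell(\chi_S)\le f(S)-\bar f+C/T.$$
On the other hand, Lemma 1(3) and $\|g(X)\|\le3$ give
$$\mathbb E_p\ell\ge\mathbb E\langle g(X),X\rangle-\bar f-48\gamma\sqrt{n\Lambda}-C/T.$$
By (2), $\mathbb E\langle g(X),X\rangle-\bar f$ is negligible. Subtracting the two estimates proves (6). $\square$

**Proof of Lemma 3.** Write $f=f_k$, $f^+=f_{k^+}$, $p=p_k$, $Z=Z_k$ and $\psi(t)=e^{-t}-1+t\ge0$. In both branches $S_k$ has the law of $S_\tau(X)$, so $\bar f_k$ is the number $\bar f$ of Lemma 2. From $\log s\le s-1$,
$$\log\frac{p_k'(\chi_S)}{p(\chi_S)}=-Z(\chi_S)-\log\mathbb E_pe^{-Z}\ge\mathbb E_pZ-Z(\chi_S)-\mathbb E_p\psi(Z).\tag{16}$$

*First-order term.* A uniformly chosen $\tau_j$ is uniform on $[0,1]$ and independent of $u$. The term $Q_J-\bar Q$ has mean zero on heads. So the heads branch contributes
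$$\eta\,\mathbb E\big[\mathbf 1_{\mathcal G}(f-f^+)(S_\tau(X))K(y)\big]$$
to $\mathbb EZ(y)$. On tails, $c_k$ has mean $\bar f$ and is independent of $(u,\zeta,J)$. That branch contributes
$$\eta\,\mathbb E\big[\mathbf 1_{\mathcal G}(f^+(S_\tau(X))-\bar f)K(y)\big].$$
Hence $\mathbb EZ=\eta\ell$. By (3), $\gamma\le2/T+2\lambda\sqrt n\,\Gamma$. Since $\eta n\sqrt\Lambda\le1/160$, inequality (6) yields
$$\mathbb E[\mathbb E_pZ-Z(\chi_S)]\ge\eta(\bar f-f(S))-6\eta^2\Gamma V^2-C/T.\tag{17}$$

*Average weight.* On each side of $X_i$, the $j$th nearest threshold is at distance at least $(j-1)\gamma$. Consequently
$$\bar w\le30\sqrt n\Lambda^2\cdot2n(1+\log m)\le\Gamma.\tag{18}$$

It remains to bound $\psi(Z(y))$, which vanishes off $\mathcal G$. We first work on $\mathcal G\cap\{|\kappa(y)|\le2\}$, where $K_J^2\le5Q_J$.

*Heads.* Write $Z=t+\lambda Q_J-\beta$, with $t=2\eta(c_k-c_{k^+})K_J$ and $\beta=\lambda\bar Q$. Then $t^2/2\le\lambda Q_J$. By (7), (18) and (3), $0\le\beta\le\lambda\sqrt n\,m\Gamma\le1$.

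For every real $t$,
$$e^{-t-t^2/2}\le\min\{1-t+t^2/2,\ \sqrt e\}.$$
The first bound follows from $e^{-t}\le1-t+t^2/2$ for $t\ge0$, and from $\log(1-t)\ge-t-t^2/2$ for $t\le0$. Also $(e^\beta-1)\sqrt e\le3\beta$. Therefore
$$e^{-Z}\le1-t+\lambda Q_J+3\beta,\qquad\text{so}\qquad\psi(Z)\le2\lambda(Q_J+\bar Q).$$
By (7) and (18), the mean of the last expression over $J$ and $y\sim p$ is at most $4\lambda\Gamma=40\eta^2\Gamma V^2$.

*Tails.* Since $Q_J\le w_J^2$ and $|c_{k^+}-c_k|\le2$, on all of $\mathcal G$ we have
$$|Z|\le4\eta\Gamma\sqrt{1+\kappa^2}\le\sqrt{1+\kappa^2}/40.\tag{19}$$
For $|\kappa|\le2$ this is at most $1$, so
$$\psi(Z)\le Z^2\le20\eta^2(c_{k^+}-c_k)^2\,\bar w^2Q_J/w_J^2.$$
By (7) and (18), the mean of the right-hand side over $J$ and $y\sim p$ is at most
$$20\eta^2\Gamma\cdot\frac1m\sum_{j=1}^m\big(f^+(S_{\tau_j}(X))-c_k\big)^2.$$
Let $r=f-f(S_k^*)$, which takes values in $[0,2]$. For any sets $S',S''$,
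$$(f^+(S')-f(S''))^2\le2V^2+2(r(S')-r(S''))^2\le2V^2+4r(S')+4r(S'').$$
Both $r(S_k)$ and $\frac1m\sum_jr(S_{\tau_j}(X))$ have expectation $R_k$. The expected contribution given tails is thus at most $40\eta^2\Gamma V^2+160\eta^2\Gamma R_k$.

*Large tilts.* For arbitrary $\kappa$, the heads branch satisfies
$$-t-\lambda Q_J\le2\eta V\sqrt{(1+\kappa^2)Q_J}-10\eta^2V^2Q_J\le(1+\kappa^2)/10.$$
With $\beta\le1$ and (19), this shows $-Z\le2+\kappa^2$ in both branches. Also $|Z|\le T^C$, so $\psi(Z)\le e^{2+\kappa^2}+T^C$. This has second moment at most $T^{C'}$ for an absolute $C'$, because $\kappa$ is Gaussian with mean $1$ and variance at most $1/256$. The event $|\kappa(y)|>2$ is therefore negligible, uniformly in $y$.

Averaging over the coin,
$$\mathbb E\,\mathbb E_p\psi(Z)\le40\eta^2\Gamma V^2+80\eta^2\Gamma R_k+C/T.$$
Together with (16) and (17), this proves (8). $\square$

**Proof of Lemma 4.**

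*The cube.* If vertices $y,y'$ differ in $d$ coordinates, then $p_{k+1}(y')\ge\alpha^d(1-\alpha)^np_k'(y)$. Also $p_0\equiv1$ and $p_N'\le2^n$. Telescoping bounds the left-hand side of (9) by
$$n\log2+2(D(U)-n)\log T+2\alpha nT\le C\Lambda D(U).$$

*Repairs on the ball.* The uniform density is balanced. Indeed, its coordinates are uncorrelated, with mean $\frac12$ and variance $n/(4(n+2))\le\frac14$. The output of the repair loop is balanced by the stopping rule.

On $\mathcal B$, each $\phi\in\Phi$ satisfies $|\phi|\le n$ and is $2\sqrt n$-Lipschitz. A repair occurs only if $\mathbb E_p\phi\le-\gamma/2$. Using $e^s\le1+s+s^2$ for $|s|\le1$, its normalising constant is at most
$$1-\frac{\gamma^2}{8n^2}+\frac{\gamma^2}{16n^2}.$$
Since $\phi\ge0$ on $\mathcal C$, a repair raises $\log p$ at every vertex by at least $\gamma^2/(16n^2)\ge1/(16T^4)$.

*Bounding the density.* Suppose $\log p$ is $L$-Lipschitz, and let $\varepsilon=1/(1+\sqrt nL)$. The set $y+\varepsilon(\mathcal B-y)\subset\mathcal B$ has relative volume $\varepsilon^n$, and $p\ge p(y)/e$ on it. Hence
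$$\log p(y)\le1+n\log(1+\sqrt nL).\tag{20}$$
Step 3 increases $L$ by at most $T^C$, since the coefficients of $Z_k$ are polynomially bounded. Mixing with the uniform density does not increase $L$. A repair increases it by at most $1$.

We claim that $L\le T^{C_1}$ throughout, for a large absolute constant $C_1$. After mixing, $\log p\ge-2\log T$. So, as long as the claim holds, (20) allows at most $16(C_1+5)T^6$ repairs per round. The total increase of $L$ is then at most $T^{C+1}+16(C_1+5)T^7$, which is below $T^{C_1}-1$ for large $C_1$. The claim follows by induction over the steps. In particular, every repair loop ends after polynomially many steps, and $\log p_k'\le Cn\log T$.

*Tracking on the ball.* At every vertex, $\log p_k\ge-2\log T$ and $\log p_{k+1}\ge\log p_k'-2\alpha$. A maximal interval of $s$ rounds on which $U_k$ is constant therefore contributes at most $Cn\log T+2\alpha s$ to (9). Summing over these intervals proves (9).

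*Running time.* Every density that occurs is a mixture of at most $T+1$ functions $e^q$, where $q$ is a quadratic without constant term and with coefficients bounded by $T^C$. We need the integrals of $e^q$ against monomials of degree at most two.

Recentre and rescale to the unit ball, and rotate so that $q=\sum_iq_i(y_i)$ up to a constant. Replacing each $e^{q_i}$ by its Taylor polynomial in $q_i$, of polynomial degree, approximates $e^q$ with uniform relative error $2^{-T}$. The integral of $\prod_iy_i^{a_i}$ over the unit ball vanishes if some $a_i$ is odd. Otherwise it equals
$$\frac{\prod_i\big(\frac{a_i-1}2\big)!}{\big(\frac{n+\sum_ia_i}2\big)!},$$
with half-integer factorials defined by Euler's gamma function. The numerator factorises and the denominator depends only on the total degree. Each required integral is thus obtained by multiplying $n$ univariate polynomials.

This meets the accuracies required in Section 2.3 and in Step 4. The error in normalising $p_k'$ changes the mixing weight $\alpha$ by a factor in $[\frac12,2]$, which affects only the constants above. The other steps involve $O(m)$ matrix operations per round. $\square$

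Summing (8) with $S=U_k$ and applying (9) gives, for every fixed sequence $U$,
$$\mathbb E\sum_{k=0}^N\big(f_k(S_k)-f_k(U_k)\big)\le\frac{C\Lambda D(U)}\eta+46\eta\Gamma V^2T+80\eta\Gamma M\,\mathbb E[\text{D-Regret}_N].\tag{21}$$

**Proof of Theorem 5.** The one-play version is Algorithm 1 on the instance with $f_{k^+}\equiv0$, whose drift is at most $M$. Insert $\text{D-Regret}_N\le2MT$ and (10) into (21). The result is
$$CM\big(\sqrt{\Lambda\Gamma DT}+\Lambda\Gamma D\big).$$
If $\Lambda\Gamma D\le T$, the first term dominates. Otherwise the trivial bound $2MT$ is at most $2M\sqrt{\Lambda\Gamma DT}$. Finally, $\sqrt{\Lambda\Gamma}=\Lambda^2n^{3/4}$. $\square$

**Proof of Theorem 6.** Take $U_k=S_k^*$ in (21). The left-hand side is then $\mathbb E[\text{D-Regret}_N]$, and $80\eta\Gamma M\le\frac12$. Rearranging proves item (i).

For the step size (10),
$$\frac1\eta\le160M\Gamma+V\sqrt{\frac{\Gamma T}{\Lambda D}},\qquad\eta\Gamma V^2T\le V\sqrt{\Lambda\Gamma DT}.$$
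Substituting these into item (i) proves item (ii). $\square$

**Proof of Theorem 7.** We use two random instances in the style of Assouad's method; see Ito (2019) for related lower bounds in noisy submodular minimisation. By averaging, it suffices to treat deterministic algorithms.

Let $B=1+\lfloor P/\sqrt n\rfloor$, so that $D/2\le nB\le D$. Each instance has at most $B$ blocks, with a common minimiser within each block. Its path length is therefore at most $(B-1)\sqrt n\le P$. Blocks are independent, and we condition on the earlier ones.

*The term $nMD$.* Use blocks of length $\lceil n^2/72\rceil$, truncated at the horizon. Any rounds after the $B$th block have zero costs. For each block draw $\sigma$ uniformly from $\{\pm1\}^n$. In each round draw $i_k$ uniformly from $[n]$, and set
$$f_k(S)=f_{k^+}(S)=-M\sigma_{i_k}\mathbf 1[i_k\in S].$$
The drift is zero, and $S^*=\{i:\sigma_i=1\}$ is a common minimiser. The expected regret of round $k$ is $(M/n)\,\mathbb E|S_k\triangle S^*|$.

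For a history $H$ of the first $t$ rounds of the block, let $\nu_H(\sigma)$ be the joint probability of $H$ and $\sigma$. With $0/0=0$, define
$$\Psi_t=\sum_H\ \sum_{\{\sigma,\sigma'\}}\frac{\nu_H(\sigma)\nu_H(\sigma')}{\nu_H(\sigma)+\nu_H(\sigma')},$$
where the inner sum runs over the edges of $\{\pm1\}^n$. Then $\Psi_0=n/4$. On an edge in direction $i$, the next counted play misclassifies $i$ at one endpoint. Each summand is at most the weight of either endpoint, so that play satisfies $\mathbb E|S_k\triangle S^*|\ge\Psi_t$.

Given $H$, the next observation $o=(c_k,c_{k^+})$ takes at most nine values and is a function of $(i_k,\sigma_{i_k})$. Let $q_\sigma$ be its law. An edge with weights $\nu=\nu_H(\sigma)$ and $\nu'=\nu_H(\sigma')$ contributes to $\Psi_t-\Psi_{t+1}$ the amount
$$\frac{\nu\nu'}{\nu+\nu'}-\sum_o\frac{\nu q_\sigma(o)\,\nu'q_{\sigma'}(o)}{\nu q_\sigma(o)+\nu'q_{\sigma'}(o)}=\Big(\frac{\nu\nu'}{\nu+\nu'}\Big)^2\sum_o\frac{(q_\sigma(o)-q_{\sigma'}(o))^2}{\nu q_\sigma(o)+\nu'q_{\sigma'}(o)}.$$
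This identity is the law of total variance for the indicator of one endpoint.

In a nonzero term on the right, the two probabilities differ by exactly $1/n$. Name the endpoints so that $q_{\sigma'}(o)$ is the larger. The term is then at most $\nu'/(n^2q_{\sigma'}(o))$, and we charge it to $(H,\sigma',o)$. An edge in direction $i$ is charged to this triple only if $(i,\sigma_i')$ produces $o$. There are $nq_{\sigma'}(o)$ such directions, so the triple receives at most $\nu_H(\sigma')/n$.

Summing over triples gives $\Psi_t-\Psi_{t+1}\le9/n$. Hence $\Psi_t\ge n/8$ for $t\le n^2/72$, and each round of a block has expected regret at least $M/8$. The total is at least
$$\frac M8\min\Big\{T,\frac{nD}{144}\Big\}.\tag{22}$$
This proves the theorem when $T\le nD$.

*The term $V\sqrt{nDT}$.* Let $T>nD$ and $V>0$. Use blocks of length $L=\lceil T/B\rceil\le2T/B$, and put
$$\varepsilon=\min\Big\{\frac1{2n},\frac1{4\pi\sqrt L}\Big\}\ge C^{-1}\sqrt{\frac D{nT}}.$$
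For each block draw $\sigma$ uniformly from $\{\pm1\}^{n-1}$. Let the variables $\omega_k$ be independent with density $4\sin^2(2\pi t)$ on $[0,\frac12]$. Set $f_{k^+}\equiv0$ and
$$f_k(S)=\frac V2\Big(\omega_k\mathbf 1[S\ne\emptyset]-\frac12\mathbf 1[n\in S]-\varepsilon\sum_{i<n}\sigma_i\mathbf 1[i\in S]\Big).$$
This function is submodular and $|f_k|\le V/2\le M$. It is minimised by $S^*=\{n\}\cup\{i<n:\sigma_i=1\}$. Every set $S$, including $\emptyset$, has regret at least $\frac12V\varepsilon\,|(S\triangle S^*)\setminus\{n\}|$.

Probes and empty plays reveal nothing. For any other play, flipping one $\sigma_i$ shifts the law of $2c_k/V$ by at most $2\varepsilon$. The square root of the density of $\omega_k$ is Lipschitz on $\mathbb R$, and its derivative has squared $L^2$ norm $4\pi^2$. The two shifted laws therefore have Hellinger affinity $\int\sqrt{qq'}\ge1-8\pi^2\varepsilon^2$.

It follows that the laws of the history within a block have affinity at least $(1-8\pi^2\varepsilon^2)^L\ge\frac12$. By Le Cam's inequality $\int\min\{q,q'\}\ge\frac12(\int\sqrt{qq'})^2$, every counted play misclassifies each $i<n$ with probability at least $1/16$. The expected regret is at least
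$$\frac{V\varepsilon(n-1)T}{32}\ge C^{-1}V\sqrt{nDT}.$$
Taking the larger of this bound and (22) proves the theorem. $\square$

## Appendix B. Additional remarks

**Remark 8 (The drift bound must be known).** Let $n=1$ and $f_k(\{1\})=f_{k^+}(\{1\})=M$ for all $k$. Suppose an algorithm has expected regret at most $R$ on this instance, where $M\le R\le MT/4$. Split the horizon into $\lceil2R/M\rceil$ windows, each of length at least $MT/(6R)$. In some window, with probability at least $\frac12$, no counted play equals $\{1\}$.

Change $f_k(\{1\})$ to $-M$ in that window. On the event just described the algorithm observes no difference there. The new instance has path length at most $2$, drift $2M$, and expected regret at least $M^2T/(12R)$. An algorithm that is not given $V$ thus cannot have both polylogarithmic regret at $V=0$ and $\tilde O(\sqrt T)$ regret at $V=2M$.

**Remark 9 (Counting both plays).** If probes are also counted, apply Theorem 5 to the sequence of all $2T$ functions. This gives dynamic regret $\tilde O(n^{3/4}M\sqrt{DT})$, where $D$ bounds the complexity of their minimisers. No drift condition is needed.

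Under this convention a horizon-free bound is impossible. In Remark 8, change both $f_k$ and $f_{k^+}$ in the window. The drift stays zero, and the same argument forces regret $\Omega(M\sqrt T)$ on one of the two instances. This is the known obstruction for deterministic switching bandits; see Qian and Wei (2026).
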